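\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}

\title{\bf Almost global consensus on hypersurfaces without convexity}
\author{Claude}
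\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus seeking gradient descent flow is known to converge almost globally, for all connected graphs, on certain convex hypersurfaces. This paper determines which hypersurfaces can be deformed to have this property robustly. Let $\M\subset\R^{n+1}$ be a closed connected hypersurface, $n\neq3,4$. If $\pi_1(\M)=\pi_2(\M)=0$, then $\M$ is isotopic to an analytic hypersurface on which every connected network reaches consensus from almost all initial conditions. The same holds on all nearby analytic hypersurfaces. If either group is nontrivial, then a $C^2$ open and dense set of hypersurfaces isotopic to $\M$ carry networks with exponentially stable equilibria other than consensus. Convexity is therefore neither necessary nor sufficient, and the enclosed body can have the homotopy type of any finite $2$-connected complex. For $n\ge6$ the classification holds in every codimension except two, where knotting is a further obstruction.
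\end{abstract}

\section{Introduction}

\noindent Agents that must agree on a phase, a direction or an attitude evolve on a curved space. Their simplest protocol is gradient descent on the sum of squared Euclidean distances between neighbors \cite{SS}. Unlike linear consensus, this flow can get stuck. A basic problem is to find the manifolds $\M\subset\R^d$ on which it does not, in the sense that the consensus manifold $\C$ is almost globally asymptotically stable (\textsc{agas}) for every connected graph.

The positive results concern special shapes. They include the round spheres of dimension at least two \cite{MTG} and the simply connected real Stiefel manifolds \cite{MTG2,MB}. Markdahl \cite{M} gives a sufficient condition for hypersurfaces, proves that it forces $\M$ to bound a convex set, and proposes such boundaries as a setting for strong convergence results. The known topological obstruction is much weaker: $\M$ must be simply connected \cite{M2}. This leaves a wide gap. To our knowledge, no nonconvex hypersurface has been shown to synchronize all connected graphs under this flow.

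This paper closes the gap for convergence that survives small changes of shape. Outside dimensions three and four, a hypersurface can be deformed inside its own ambient space to have that property if and only if it is $2$-connected. The algorithm is unchanged, and one shape serves all graphs, all weights and any number of agents. For example, the connected sum of any number of copies of $S^3\times S^3$ has such a shape in $\R^7$. In the other direction, there are convex surfaces arbitrarily $C^2$ close to the round $S^2$ on which the flow fails. We also treat other codimensions and other powers of the distance.

To prove instability we sum the Hessian of the disagreement function over finitely many vector fields. This device goes back to Lawson and Simons \cite{LS}, see also \cite{HW}, and is used for consensus in \cite{MTG,M,MB}. Our condition on the fields says that they drive a contracting stochastic differential equation, cf.\ \cite{PTS}. Such conditions are known to force homotopy groups to vanish \cite{HW,ER}. The main step here is a converse in flat space. We build the fields and the hypersurface together, giving each handle of $\M$ its own length scale. At that scale the hypersurface is essentially a round cylinder, and the rest of its topology is confined to a thin region where the fields reduce to a deterministic contraction.

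\section{Preliminaries}

\noindent Throughout, $\M\subset\R^d$ is a smooth, closed (compact, without boundary), connected submanifold of dimension $n$, $1\le n<d$. It is \emph{$m$-connected} if $\pi_j(\M)=0$ for $1\le j\le m$. We write $\Pi_y$ for the orthogonal projection onto $\mathsf T_y\M$ and $\II_y$ for the normal-valued second fundamental form.

Let $\I(\M)$ be the set of smooth embeddings $F:\M\to\R^d$ that are isotopic to the inclusion $\iota$, with the $C^2$ topology. We call its elements \emph{shapes} of $\M$, and say that $F$ has a property when $F(\M)$ does. The real analytic shapes are dense \cite{Wh}.

\begin{definition}
A set of equilibria of a flow on a closed Riemannian manifold is \textsc{agas} if it is Lyapunov stable and attracts every initial condition outside a set of measure zero.
\end{definition}

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. The logarithmic cutoff $\chi_\eps(y)=\beta(2+\eps\log|y|)$ vanishes for $|y|\le e^{-2/\eps}$, equals one for $|y|\ge e^{-1/\eps}$, and satisfies
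\begin{equation}\label{eq:cut}
|y|\,|D\chi_\eps|+|y|^2|D^2\chi_\eps|=O(\eps).
\end{equation}

\section{Distributed control design}

\noindent A \emph{network} is a connected undirected graph on $\{1,\dots,N\}$, with edge set $\E$, neighbor sets $\mathcal N_i$ and edge weights $a_{ij}=a_{ji}>0$. Agent $i$ has state $x_i\in\M$. The consensus manifold is $\C=\{x\in\M^N\mid x_1=\dots=x_N\}$. For $p>1$, define the disagreement functions
\[
V_p(x)=\tfrac1p\sum_{\{i,j\}\in\E}a_{ij}|x_i-x_j|^p,\qquad V=V_2 .
\]

\begin{algorithm}[\cite{SS,M}]\label{alg}
The agents follow the negative gradient of $V$ on $\M^N$,
\[
\dot x_i=\Pi_{x_i}f_i,\qquad f_i=\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i).
\]
\end{algorithm}

At an equilibrium each $f_i$ is normal to $\M$, and the linearization is minus the Hessian
\begin{equation}\label{eq:hess}
\Hess V(v,v)=\sum_{\{i,j\}\in\E}a_{ij}|v_i-v_j|^2-\sum_i\ip{f_i}{\II_{x_i}(v_i,v_i)},\qquad v_i\in\mathsf T_{x_i}\M .
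\end{equation}

\begin{definition}
The manifold $\M$ is \emph{synchronizing} if $\C$ is \textsc{agas} under Algorithm \ref{alg} for every network. It is \emph{multistable} if some network has an equilibrium outside $\C$ with positive definite Hessian.
\end{definition}

A multistable manifold is not synchronizing. In the other direction we use a standard consequence of \L ojasiewicz's convergence theorem and the center-stable manifold theorem, see \cite[Section IV]{M} or \cite[Section 1.2]{MB}.

\begin{proposition}\label{prop:known}
Let $\M$ be analytic. If, for every network, the linearization at each equilibrium outside $\C$ has a positive eigenvalue, then $\M$ is synchronizing.
\end{proposition}

\section{Almost global asymptotic stability}

\subsection{Main result}

\begin{theorem}\label{th:main}
Suppose that $d=n+1$ and $n\ne3,4$, or that $d\ge n+3$ and $n\ge6$.
\begin{enumerate}
\item[(i)] If $\M$ is $2$-connected, then there are a nonempty open set $\mathcal O\subset\I(\M)$ and a constant $\gamma>0$ with the following property. For every shape in $\mathcal O$, every network and every equilibrium $x\notin\C$, the linearization of Algorithm \ref{alg} has an eigenvalue of at least $\gamma V(x)/N$. In particular, all analytic shapes in $\mathcal O$ are synchronizing.
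\item[(ii)] If $\M$ is not $2$-connected, then the multistable shapes are open and dense in $\I(\M)$. This part holds for all $n$ and $d$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $g$, the connected sum of $g$ copies of $S^3\times S^3$ is diffeomorphic to a synchronizing analytic hypersurface of $\R^7$. Every finite $2$-connected simplicial complex is homotopy equivalent to a compact Euclidean domain with synchronizing analytic boundary.
\end{corollary}

\begin{proof}
The connected sum bounds a boundary connected sum of copies of $S^3\times D^4\subset\R^7$. For the second claim, embed the complex with codimension at least four in some $\R^d$, $d\ge7$, and take a smooth regular neighborhood. Its boundary is $2$-connected by general position. Apply Theorem \ref{th:main}(i) and isotopy extension.
\end{proof}

In the excluded dimensions $n=3,4$, a $2$-connected manifold is homeomorphic to a sphere. Part (i) holds for the isotopy class of the round sphere by Lemma \ref{le:sphere} below, and we make no claim about other classes, should they exist. Part (ii) allows exceptional synchronizing shapes such as the round $S^2$. It shows that they are nowhere dense.

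The number two in Theorem \ref{th:main} comes from the exponent in $V$. For $1<p<2$, the next result says that simple connectedness is the only obstruction.

\begin{theorem}\label{th:p}
Let $n\ge6$, $d\neq n+2$, and let $p>1$ not be an integer. There is a shape of $\M$ on which, for every network, all local minimizers of $V_p$ lie in $\C$ if and only if $\M$ is $\lfloor p\rfloor$-connected.
\end{theorem}

Codimension two has to be excluded.

\begin{theorem}\label{th:knot}
Let $\M\subset\R^{n+2}$ be simply connected and suppose that $\pi_1(\R^{n+2}\setminus\M)$ is not cyclic. Then no analytic shape of $\M$ is synchronizing. Almost global convergence already fails for two agents.
\end{theorem}

Spinning a trefoil gives such an $\M$, diffeomorphic to $S^n$, for every $n\ge2$ \cite{Ro}.

\subsection{Positive eigenvalues}

\noindent A \emph{system} $X=(X_0;X_1,X_2,\dots)$ is a finite list of smooth vector fields on $\R^d$. We call $X_0$ the \emph{drift} and the fields $X_a$, $a\ge1$, the \emph{noise}. The system is tangent to a submanifold if all its fields are. For a unit vector $v$, put
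\[
B=X_0+\sum_{a\ge1}(DX_a)X_a,\qquad q_v(\xi)=|\xi|^2+(p-2)\ip v\xi^2,
\]
\[
Q_X(y,v)=\ip v{DB(y)v}+\sum_{a\ge1}q_v(DX_a(y)v).
\]

\begin{definition}
A system is \emph{$p$-contracting} on a set if $Q_X(y,v)<0$ for all $y$ in the set and all unit vectors $v$. If no set is named, it is $\R^d$.
\end{definition}

The names refer to the It\^o equation $dy=B\,dt+\sqrt2\sum X_a\,dW_a$, but no probability is needed. Suppose that $Q_X\le-\lambda$ on a convex set. The form $q_v$ is positive definite since $p>1$. Integrating along the segment between two points $y\ne z$ of the set and using Jensen's inequality gives
\begin{equation}\label{eq:two}
\ip{y-z}{B(y)-B(z)}+\sum_{a\ge1}q_v\bigl(X_a(y)-X_a(z)\bigr)\le-\lambda|y-z|^2,\qquad v=\tfrac{y-z}{|y-z|}.
\end{equation}

\begin{proposition}\label{prop:eig}
Suppose that a $p$-contracting system is tangent to $\M$. Then, for every network, all local minimizers of $V_p$ lie in $\C$. If $p=2$, then the conclusion of Theorem \ref{th:main}(i) holds for a neighborhood $\mathcal O$ of $\iota$.
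\end{proposition}

\begin{proof}
Choose $\lambda>0$ with $Q_X\le-\lambda$ on a ball containing $\M$. Let each field act on all agents at once, and put $\mathcal L=X_0+\sum_{a\ge1}X_a^2$. Agents that coincide stay together under each flow, so $V_p$ is smooth along its orbits. Differentiation shows that $\mathcal L(|y-z|^p/p)$ equals $|y-z|^{p-2}$ times the left side of \eqref{eq:two}. Hence $\mathcal LV_p\le-p\lambda V_p$. At a local minimizer $X_0V_p=0$ and $X_a^2V_p\ge0$, which forces $V_p=0$.

Now let $p=2$, and let $Y$ be the tangential part of $B$ along $\M$. For a shape $F$ with second fundamental form $\II^F$, define maps $\M\to\R^d$ by
\[
X_a^F=dF(X_a),\qquad \nu^F=\sum_{a\ge1}\II^F(X^F_a,X^F_a),\qquad B^F=dF(Y)+\nu^F,
\]
and put
\[
G_F(y,z)=\ip{F(y)-F(z)}{B^F(y)-B^F(z)}+\sum_{a\ge1}|X^F_a(y)-X^F_a(z)|^2 .
\]
Since $B^\iota=B$ on $\M$, \eqref{eq:two} gives $G_\iota\le-\lambda|y-z|^2$. We claim that, for $F$ near $\iota$,
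\[
|G_F(y,z)-G_\iota(y,z)|\le C\|F-\iota\|_{C^2}|y-z|^2 .
\]
Intrinsic and Euclidean distances on $\M$ are comparable. The terms without $\nu^F$ are therefore controlled by the Lipschitz norms of $F$, $dF(Y)$ and $X_a^F$. For the others, let $\xi$ be a shortest vector with $\exp_y\xi=z$ in $\M$. Since $\nu^F$ is normal to $F(\M)$,
\[
\ip{F(z)-F(y)}{\nu^F(y)}=\ip{F(z)-F(y)-dF_y\xi}{\nu^F(y)} .
\]
The first factor on the right is linear in $F$ and bounded by $C\|F\|_{C^2}|y-z|^2$. Also $|\nu^F-\nu^\iota|\le C\|F-\iota\|_{C^2}$. This proves the claim. Thus $G_F(y,z)\le-\frac\lambda2|F(y)-F(z)|^2$ for all $F$ in a neighborhood $\mathcal O$ of $\iota$.

Let $x_i=F(y_i)$ be an equilibrium outside $\C$, and put $v^a=(X_a^F(y_i))_{i=1}^N$. Each $f_i$ is orthogonal to $dF(Y)(y_i)$, so \eqref{eq:hess} yields
\[
\sum_{a\ge1}\Hess V(v^a,v^a)=\sum_{\{i,j\}\in\E}a_{ij}G_F(y_i,y_j)\le-\lambda V(x).
\]
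Since $\sum_a|v^a|^2\le CN$, the Hessian has an eigenvalue of at most $-\lambda V(x)/(CN)$. Proposition \ref{prop:known} gives the statement about analytic shapes.
\end{proof}

The core of the paper is the following result, proved in Section \ref{sec:con}.

\begin{theorem}\label{th:con}
Let $n\ge6$, $d\ne n+2$ and $p>1$. If $\M$ is $\lfloor p\rfloor$-connected, then there is a $p$-contracting system tangent to some shape of $\M$.
\end{theorem}

Together with Proposition \ref{prop:eig}, this gives sufficiency in Theorem \ref{th:p}, and Theorem \ref{th:main}(i) for $n\ge6$. No closed manifold of dimension one or two is $2$-connected. A $2$-connected hypersurface of $\R^6$ is a homotopy sphere, and the domain it bounds is contractible by the van Kampen and Mayer--Vietoris theorems. That domain is a disc \cite[\S9]{Mi}, so $\M$ is isotopic to a round sphere and Lemma \ref{le:sphere} applies.

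\subsection{Stable equilibria}

\noindent The first lemma extends the cycle graph argument of \cite{M2} to higher homotopy groups.

\begin{lemma}\label{le:grid}
If $\pi_j(\M)\ne0$ for some $1\le j<p$, then for some network $V_p$ has a local minimizer outside $\C$.
\end{lemma}

\begin{proof}
Take a Lipschitz map $u:\partial[0,1]^{j+1}\to\M$ that is not null-homotopic. Subdivide its domain into cubes of side $1/l$, and use the $1$-skeleton as a network with unit weights. The values of $u$ at the nodes form a configuration $x^l$ with $V_p(x^l)=O(l^{j-p})\to0$.

Choose $\delta>0$ such that nearest point projection onto $\M$ is defined and continuous within distance $j\delta$. If $V_p(x)<\delta^p/p$, then all edges are shorter than $\delta$. Multilinear interpolation on each cube, followed by projection, then defines a map $\partial[0,1]^{j+1}\to\M$. Its homotopy class is locally constant in $x$, trivial on $\C$, and equal to that of $u$ at $x^l$ for large $l$. The configurations with this class and $V_p\le V_p(x^l)$ form a compact set. A minimizer of $V_p$ on it is the required local minimizer.
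\end{proof}

This proves necessity in Theorem \ref{th:p}. The case $j=p=2$ is borderline. We raise the exponent slightly, as Sacks and Uhlenbeck \cite{SU} do for harmonic spheres, and then trade the change of exponent for a change of shape.

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
A nondegenerate local minimum persists under $C^2$ small perturbations, which gives openness. Any shape can play the role of $\M$, so for density it suffices to approximate $\iota$.

Let $\eps>0$. Lemma \ref{le:grid} gives a local minimizer $x\notin\C$ of $V_{2+\eps}$. Merge agents that coincide, adding the weights of parallel edges. This produces a local minimizer with $N\ge2$ distinct points and some weights $b_{ij}$. Set $a_{ij}=b_{ij}|x_i-x_j|^\eps$. The first order condition says that $x$ is an equilibrium of Algorithm \ref{alg} with weights $a_{ij}$. Write \eqref{eq:hess} as $L(v)-S(v)$, where $L$ is the first sum. The second order condition for $V_{2+\eps}$ reads
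\[
L(v)+\eps\sum_{\{i,j\}\in\E}a_{ij}\Bigl\langle\tfrac{x_i-x_j}{|x_i-x_j|},v_i-v_j\Bigr\rangle^2-S(v)\ge0 .
\]
Hence $S\le(1+\eps)L$.

Not all $f_i$ vanish, because $\sum_i\ip{f_i}{x_i}=-2V(x)<0$. Put $\kappa=\eps/\max_i|f_i|$ and define normal-valued quadratic forms
\[
P_i(v)=-\tfrac{2\eps}{1+2\eps}\II_{x_i}(v,v)-\kappa|v|^2f_i .
\]
Choose $0<\rho<1$ so that the balls of radius $2\rho$ about the $x_i$ are disjoint, and let
\[
F(y)=y+\tfrac12\sum_i\beta\bigl(2-|y-x_i|/\rho\bigr)\,P_i\bigl(\Pi_{x_i}(y-x_i)\bigr).
\]
Then $\|F-\iota\|_{C^2}\le C\eps$, where $C$ depends only on $\M$ and $\beta$. So $F\in\I(\M)$ for small $\eps$. The manifold $F(\M)$ passes through each $x_i$ with the same tangent space, and $x$ remains an equilibrium. The second fundamental form at $x_i$ has changed by $P_i$, so the new Hessian is
\[
L(v)-\frac{S(v)}{1+2\eps}+\kappa\sum_i|f_i|^2|v_i|^2\ \ge\ \frac{\eps}{1+2\eps}L(v)+\kappa\sum_i|f_i|^2|v_i|^2 .
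\]
If the right side vanishes, then all $v_i$ are equal and one of them is zero. The Hessian is thus positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:knot}]
The hypotheses are invariant under isotopy, so assume that $\M$ is analytic. Let $\Omega$ be the complement of an open tubular neighborhood of small radius $\rho$. Its boundary is a circle bundle over $\M$ and has cyclic fundamental group. Hence $\pi_1(\partial\Omega)\to\pi_1(\Omega)$ is not onto, and the universal cover $\tilde\Omega$ has disconnected boundary.

Since $\partial\Omega$ is compact and $\tilde\Omega$ is a complete, locally compact length space, there is a shortest path in $\tilde\Omega$ joining distinct boundary components. Let $\ell>0$ be its length. Its interior avoids the boundary, since otherwise a proper subpath would join distinct components. It therefore projects to a straight segment, normal to $\partial\Omega$ at both ends. Prolonging the segment by $\rho$ at each end gives $y,z\in\M$ with $|y-z|=\ell+2\rho$.

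Take $y',z'\in\M$ near $y,z$. By transversality, the segment between them has a middle part in $\Omega$ whose lift joins the same two components. That part has length at least $\ell$. Each of the other two parts joins $\M$ to $\partial\Omega$ and has length at least $\rho$. So $(y,z)\notin\C$ is a local minimizer of $V$ for two agents. A local minimizer of an analytic function is Lyapunov stable under the gradient descent flow \cite{AK}. An open set of initial conditions therefore stays away from $\C$.
\end{proof}

\section{Beyond convexity}\label{sec:con}

\noindent It remains to prove Theorem \ref{th:con}. In this section $p>1$ is fixed, contracting means $p$-contracting, and $x$ is a single point of $\R^d$. We use three immediate properties of $Q$.
\begin{itemize}
\item Adding a field $Y$ to the drift adds $\ip v{DYv}$ to $Q$.
\item Replacing $(X_0;X_a)$ by $(\mu^2X_0;\mu X_a)$ for a constant $\mu$ multiplies $Q$ by $\mu^2$. We call this rescaling time.
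\item Pushing a system forward by a dilation $x\mapsto\mu x$, $\mu>0$, preserves contraction.
\end{itemize}

\subsection{Spheres}

\noindent Write $w=(w_0,\dots,w_k)\in\R^{k+1}$ and $c(w)=|w|^2-w_0$. Then $\mathcal S=\{c=0\}$ is the round $k$-sphere with diameter $[0,e_0]$. Let $\Gamma_0=\{-te_0\mid t\ge0\}$ be its outer normal ray at the origin. Conformal fields on spheres have well known contraction properties \cite{LS,Ba}. We need a version in which the noise is switched off along $\Gamma_0$.

\begin{lemma}\label{le:sphere}
If $k>p$, then there is a contracting system $Z$ on $\R^{k+1}$ tangent to $\mathcal S$. The support of its noise contains $e_0$ and is a compact subset of $\{|w|<3/2\}\setminus\Gamma_0$. Its drift vanishes at $0$ and is tangent to the axis $\R e_0$.
\end{lemma}

\begin{proof}
Start with
\[
Z_a=|w|^2e_a-2w_aw\quad(1\le a\le k),\qquad Z_{k+1}=(2w_0-1)w-|w|^2e_0,\qquad Z_0=kZ_{k+1}.
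\]
Put $\phi_a=-2w_a$ for $1\le a\le k$ and $\phi_{k+1}=2w_0-1$. Then $Z_ac=\phi_ac$, so the fields are tangent to $\mathcal S$. Moreover $DZ_a+DZ_a^\top=2\phi_aI$. The contribution of a noise field to $Q$ is
\begin{equation}\label{eq:noise}
\ip v{D^2Z_a(v,Z_a)+(DZ_a)^2v}+q_v(DZ_av),
\end{equation}
which here equals $Z_a\phi_a+p\phi_a^2$. Summing and adding the drift gives
\begin{align*}
Q={}&-2k|w|^2+4(1+p)(|w|^2-w_0^2)+2(2w_0^2-w_0-|w|^2)+p(2w_0-1)^2+k(2w_0-1)\\
={}&p-k+(4p+2-2k)\,c(w).
\end{align*}
On the ball $\{c\le0\}$ we have $-1/4\le c\le0$. So $Q$ lies between $-(k+1)/2$ and $p-k$, and is negative.

Next multiply the noise by $\chi_\eps$. This changes the system only where $|w|\le e^{-1/\eps}\le\eps$. There $Z_{k+1}=-w+O(|w|^2)$ and the other noise fields are quadratic. By \eqref{eq:cut} and \eqref{eq:noise}, the field $\chi_\eps Z_{k+1}$ contributes $p\chi_\eps^2+O(\eps)$ and the others contribute $O(\eps)$. Hence $Q=-k+p\chi_\eps^2+O(\eps)<0$ for small $\eps$. Fix such an $\eps$. Choose $0<\delta<\frac14e^{-2/\eps}$ so that the system is contracting on $\{c\le\delta\}$.

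Finally multiply all fields by $\beta(2-c/\delta)$ and add $-\Lambda\beta(c/\delta)\nabla c$ to the drift. Since $\nabla^2c=2I$ and $\beta'\ge0$, the added term contributes at most $-2\Lambda\beta(c/\delta)$. Thus $Q<0$ on $\{c\le\delta\}$, while elsewhere $Q\le C-2\Lambda<0$ for large $\Lambda$. The noise is supported in $\{|w|\ge e^{-2/\eps},\ c\le2\delta\}$. This set lies in $\{|w|<3/2\}$, and it misses $\Gamma_0$ because $c\ge|w|$ on $\Gamma_0$. The remaining claims are read off from the formulas.
\end{proof}

\subsection{Cylinders}

\noindent A system is \emph{radial} on a set if its noise vanishes there and its drift is $-\mu x$ for a constant $\mu>0$. A \emph{block} is a contracting system that is radial near $0$ and radial near $\infty$. For a block, \eqref{eq:two} with one point at the origin gives
\begin{equation}\label{eq:in}
\ip x{X_0(x)}<0\qquad\text{for all $x\ne0$ outside the support of the noise.}
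\end{equation}

Let $p<k\le n$ and write $x=(w,y)\in\R^{k+1}\times\R^{d-k-1}$. Let $\mathcal P\subset\R^{d-k-1}$ be a subspace of dimension $n-k$. For hypersurfaces it is the whole space. Given $\Lambda>0$, put
\[
\sigma(y)=e^{|y|^2/(2\Lambda)},\qquad \Hh=\{(w,y)\mid y\in\mathcal P,\ w/\sigma(y)\in\mathcal S\},\qquad\Gamma=\Gamma_0\times\R^{d-k-1}.
\]
So $\Hh$ is a slightly flared cylinder of dimension $n$, and $\Gamma$ is a half-space of dimension $d-k$.

\begin{lemma}\label{le:cyl}
For large $\Lambda$ there are a block $X$ and a number $r>0$ with the following properties. The support $K$ of the noise satisfies $(e_0,0)\in K\subset\{r<|x|<3\}\setminus\Gamma$. On $\{r<|x|<3\}$ the block is tangent to $\Hh$, and each orbit segment of $X_0$ there either lies in $\Gamma$ or misses it.
\end{lemma}

\begin{proof}
Let $Z$ be given by Lemma \ref{le:sphere}, put $\chi(y)=\beta(1-|y|^2)$, and define
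\[
X_a=\bigl(\chi\sigma Z_a(w/\sigma),\,0\bigr),\qquad X_0=\bigl(\chi^2\sigma Z_0(w/\sigma)-|y|^2w,\ -\Lambda y\bigr).
\]
The field $(-|y|^2w,-\Lambda y)$ annihilates $w/\sigma$, so the system is tangent to $\Hh$. The drift is tangent to $\R e_0\times\R^{d-k-1}$ and to $\{w=0\}$, so it preserves $\Gamma$. The claim about $K$ holds for large $\Lambda$ and small $r$.

Write $Q_X=Q^\Lambda-\Lambda|v_y|^2$, where $v=(v_w,v_y)$ and $Q^\Lambda$ belongs to the system without the term $-\Lambda y$. As $\Lambda\to\infty$, $Q^\Lambda$ converges uniformly on $\{|x|\le5\}$ to the function $Q^\infty$ obtained by setting $\sigma=1$. When $v_y=0$, only derivatives in $w$ occur, and
\[
Q^\infty=\chi(y)^2Q_Z(w,v_w)-|y|^2<0 .
\]
By compactness, $X$ is contracting on $\{|x|\le5\}$ for large $\Lambda$.

It remains to make the ends radial. Replace the drift by $\beta(5-|x|)X_0-\Lambda'\beta(|x|-3)x$. The last term contributes at most $-\Lambda'\beta(|x|-3)$ to $Q$, so for large $\Lambda'$ the system is contracting on $\R^d$. Then replace the drift by $\chi_\eps X_0-(1-\chi_\eps)x$, where $e^{-1/\eps}<r$. Since $X_0(0)=0$, \eqref{eq:cut} shows that the Jacobian of the new drift is $\chi_\eps DX_0-(1-\chi_\eps)I+O(\eps)$. There is no noise in $\{|x|\le r\}$, so contraction is preserved for small $\eps$.
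\end{proof}

\subsection{Nested shells}

\noindent Call a submanifold \emph{conical} on an open set if the field $x$ is tangent to it there. The next lemma shows that the cylinder can carry an arbitrary handle attachment, however complicated the level sets on either side are.

\begin{lemma}\label{le:handle}
Let $\mathcal W$ be a properly embedded $n$-dimensional submanifold of $\R^d\setminus\{0\}$, conical near $0$ and near $\infty$. Suppose that $|x|$ has exactly one critical point $z$ on $\mathcal W$, and that it is nondegenerate of index $k>p$. Then there is a diffeomorphism $\Psi$ of $\R^d$, equal to a dilation near $0$ and near $\infty$, such that some block is tangent to $\Psi(\mathcal W)$.
\end{lemma}

\begin{proof}
Take $X$, $K$ and $\Hh$ from Lemma \ref{le:cyl}. Choose a shell $A=\{r_1\le|x|\le r_2\}$, $r<r_1<r_2<3$, with $K$ in its interior. By \eqref{eq:in}, the orbit segments of $X_0$ in $\Gamma\cap A$ cross $A$ from one boundary sphere to the other. By compactness, so do the segments through a small open neighborhood of $\Gamma\cap\{|x|=r_1\}$ in the inner sphere. Their union $T$ is relatively open in $A$ and contains $\Gamma\cap A$. We take it so thin that its closure misses $K$.

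\emph{Step 1: making $\mathcal W$ agree with $\Hh$ near $A\setminus T$.} Radial projection of $\mathcal W$ to $S^{d-1}$ is an immersion near $z$. The Morse lemma therefore gives local coordinates $(u,\eta)\in\R^k\times\R^{d-k-1}$ on $S^{d-1}$ such that, with $s=|x|^2-|z|^2$, the manifold $\mathcal W$ is given near $z$ by
\begin{equation}\label{eq:quad}
\eta\in\mathcal P,\qquad s=|\eta|^2-|u|^2 .
\end{equation}

We put $\Hh$ in the same form on a large set. The set $S^{d-1}\setminus\Gamma$ is parametrized by $|y|<1$ and $w/|w|\ne-e_0$, so it is diffeomorphic to $\R^{d-1}$. Hence $A\setminus T$ lies in the interior of a set $\mathcal U=\{\rho\theta\mid\rho\in J,\ \theta\in U\}$, where $J\subset(0,\infty)$ is a compact interval and $U\subset S^{d-1}\setminus\Gamma$ is a smooth closed disc. Write $w=|w|(\cos\vartheta,\omega\sin\vartheta)$ with $0\le\vartheta<\pi$ and $\omega\in S^{k-1}$. Choose $0<\vartheta_1<\pi/2$ with $|w|>\sigma\cos\vartheta_1$ on $\mathcal U$. Choose a smooth $h$ on $[0,\pi]$ with $h'>0$ and $h=\sin$ on $[0,\vartheta_1]$. Define
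\[
u=\sigma h(\vartheta)\omega,\qquad\eta=y\sqrt{1+(\sigma^2-1)/|y|^2},\qquad s=|x|^2-1 .
\]
These are smooth coordinates on $\R^d\setminus\Gamma$: one recovers $y$ from $\eta$, then $|w|$ from $s$, and $w/|w|$ from $u$. We have $s-|\eta|^2+|u|^2=|w|^2-\sigma^2(1-h^2)$. By the choice of $\vartheta_1$, this vanishes on $\mathcal U$ exactly when $|w|=\sigma\cos\vartheta$, that is, when $w/\sigma\in\mathcal S$. So $\Hh\cap\mathcal U$ is given by \eqref{eq:quad} as well.

The scaling $(u,\eta,s)\mapsto(\kappa u,\kappa\eta,\kappa^2s)$ preserves \eqref{eq:quad}. For small $\kappa>0$ it defines an embedding $\psi$ of $\mathcal U$ into the chart at $z$, with $\psi^{-1}(\mathcal W)=\Hh\cap\mathcal U$. It has the form $\psi(\rho\theta)=\tau(\rho)\psi_\rho(\theta)$, where $\tau'>0$ and each $\psi_\rho:U\to S^{d-1}$ is an embedding. After changing the sign of $u_1$ if necessary, $\psi_\rho$ preserves orientation. It is then isotopic to the inclusion by the disc theorem. By isotopy extension, the family $\psi_\rho$ extends to a smooth family of diffeomorphisms of $S^{d-1}$, $0<\rho<\infty$, equal to the identity for small and large $\rho$ (see \cite[Chapter 8]{Hi} for both theorems). Extend $\tau$ to a diffeomorphism of $(0,\infty)$ that is a dilation near both ends.

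Let $\Psi_1$ be the inverse of the extended map, and put $\mathcal W_1=\Psi_1(\mathcal W)$. Then $\mathcal W_1$ is conical near both ends and equals $\Hh$ near $A\setminus T$. The only critical point of $|x|$ on it is $(e_0,0)\in K$.

\emph{Step 2: aligning the rest with the drift.} Choose a vector field $Y$ on $\R^d\setminus\{0\}$ that is tangent to $\mathcal W_1$, equals $X_0$ near $A\setminus T$ and near both ends, and satisfies $\ip xY<0$ outside $K$. These conditions are convex, and they can be met locally by \eqref{eq:in} and the absence of other critical points. So $Y$ exists by a partition of unity.

The relative boundary of $T$ in $A$ consists of orbit segments common to $X_0$ and $Y$. Hence $T$ is also a union of orbit segments of $Y$ that cross $A$. Define $\Psi_2$ to be the identity on $A\setminus T$. For $x\in T$, follow $Y$ to the sphere of radius $r_1$, and then follow $X_0$ backwards to radius $|x|$. This is the identity near the relative boundary of $T$, where the two fields agree along whole segments. So $\Psi_2$ is a diffeomorphism of $A$ that preserves $|x|$ and takes orbits of $Y$ to orbits of $X_0$. Off the interior of $A$ both fields are transverse to the spheres about $0$. Thus $\Psi_2$ extends uniquely to a diffeomorphism of $\R^d\setminus\{0\}$ with the same two properties.

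The manifold $\Psi_2(\mathcal W_1)$ is tangent to $X_0$. It equals $\Hh$ near $K$, so it is also tangent to the noise.

\emph{Step 3: untwisting the ends.} For $\rho\ge R$, with $R$ large, the block is radial and $\Psi_2(\rho\theta)=\rho g(\theta)$. The diffeomorphism $g$ is isotopic to the identity, because $\Psi_2$ is the identity at radius $r_1$. Choose an isotopy $g_t$ with $g_t=\mathrm{id}$ for $t\le0$ and $g_t=g^{-1}$ for $t\ge1$, and write $\partial_tg_t=\xi_t\circ g_t$. The diffeomorphism $G_+(\rho\theta)=\rho\,g_{\eps\log(\rho/R)}(\theta)$ pushes the field $-x$ forward to
\[
-x-\eps|x|\,\xi_{\eps\log(|x|/R)}(x/|x|).
\]
This field has Jacobian $-I+O(\eps)$ and equals $-x$ for $|x|\ge Re^{1/\eps}$. For small $\eps$, $G_+$ therefore carries the block to a block. Construct $G_-$ near the origin in the same way, using $\eps\log(R'/\rho)$ with $R'$ small. Then $\Psi=G_-G_+\Psi_2\Psi_1$ and the block $(G_-G_+)_*X$ have the required properties.
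\end{proof}

\begin{definition}
The manifold $\M$ is in \emph{radial position} if it contains $0$, agrees with a linear subspace near $0$, and $|x|$ is a Morse function on $\M\setminus\{0\}$ with distinct critical values. The indices of these critical points are its \emph{radial indices}.
\end{definition}

\begin{proposition}\label{prop:nest}
If $\M$ is in radial position and all its radial indices exceed $p$, then there is a contracting system tangent to some shape of $\M$. This holds for all $n$ and $d$.
\end{proposition}

\begin{proof}
Choose regular values $0<\rho_0<\dots<\rho_l$ of $|x|$, with $\rho_0$ inside the linear part and $\rho_l>\max_\M|x|$, such that each shell $A_j=\{\rho_{j-1}\le|x|\le\rho_j\}$ contains exactly one critical point. Near $\rho_j$ the level sets of $\M$, projected to $S^{d-1}$, move by an ambient isotopy. Reparametrize that isotopy to be stationary near $\rho_j$. This changes $\M$ by a diffeomorphism that preserves $|x|$ and is the identity near $0$, and makes $\M$ conical near each sphere $|x|=\rho_j$.

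Extend $\M\cap A_j$ conically at both ends to a manifold $\mathcal W_j$. Lemma \ref{le:handle} gives a diffeomorphism $\Psi_j$ and a block. Stretch the two conical collars of $A_j$ radially, by a map that is a dilation near each boundary sphere. Stretch so far that these spheres reach the regions where $\Psi_j$ is a dilation and the block is radial on their images. Composing with $\Psi_j$ gives a diffeomorphism $\Phi_j$ of $A_j$ onto a shell $A_j'$, equal to a dilation near each boundary sphere. The block is tangent to $\Phi_j(\M\cap A_j)$ and radial near the boundary spheres of $A'_j$.

Now dilate the shells $A_j'$ in turn, together with their blocks, so that the first has inner radius $\rho_0$ and each begins where the previous one ends. Adjacent maps $\Phi_j$ are then the same dilation near their common sphere. Rescale time in each block so that the radial drifts agree there too. Continue the maps by dilations and the drift radially, both inwards and outwards, and list all noise fields together, each extended by zero.

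We obtain a diffeomorphism $\Phi$ of $\R^d$ and a contracting system tangent to $\Phi(\M)$. The diffeomorphisms used preserve orientation, and every orientation preserving diffeomorphism of $\R^d$ is isotopic to the identity.
\end{proof}

\subsection{Radial position}

\noindent Theorem \ref{th:con} follows from Proposition \ref{prop:nest} and the next result with $m=\lfloor p\rfloor$. Results of this type belong to embedded Morse theory, see Rourke \cite{Rou}, Sharpe \cite{Sh}, and Borodzik and Powell \cite{BP}. We claim no novelty for it, but include a proof of the form we need.

\begin{proposition}\label{prop:top}
Let $n\ge6$, $d\ne n+2$ and $m\ge1$. If $\M$ is $m$-connected, then it has a shape in radial position whose radial indices all exceed $m$.
\end{proposition}

We use four classical facts.
\begin{enumerate}
\item[(a)] Let $W$ be a compact manifold and $\partial_-W$ a compact codimension zero submanifold of $\partial W$. If the pair $(W,\partial_-W)$ is $j$-connected and $j\le\dim W-4$, then it has a handle decomposition with all indices greater than $j$ \cite{Wa}.
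\item[(b)] If a connected cobordism $W$ has only $k$-handles, $2\le k\le\dim W-2$, then every basis of $H_k(W,\partial_-W)$ is given by the cores of such a decomposition \cite[Theorem 7.6]{Mi}.
\item[(c)] Let $S$ be a $k$-sphere, $k\geq2$, in a simply connected manifold. Let $S'$ be a properly embedded, co-oriented submanifold of codimension $k$ and dimension at least three, transverse to $S$ and with simply connected complement. Then two intersections of opposite sign with the same component of $S'$ can be removed by an isotopy of $S$. This is the Whitney trick \cite[Theorem 6.6]{Mi}.
\item[(d)] A simply connected $h$-cobordism of dimension at least six is a product. If its ends have boundary, a given product structure on its side extends \cite{Sm,Mi}.
\end{enumerate}

\begin{proof}
Work in $S^d=\R^d\cup\{\infty\}$. Choose disjoint closed balls $\B_0$, $\B_1$, each round in a chart in which $\M$ is flat, and each meeting $\M$ in an $n$-disc. Center $\B_0$ on $\M$. Center $\B_1$ off $\M$, in the component of $S^d\setminus\M$ that contains $\infty$. By composing its chart with a diffeomorphism supported off $\M$, we may take this center to be $\infty$. We will enlarge the balls until the region between them is a product.

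Let $\Omega$ be the closed region between the balls, and put
\[
W=\M\cap\Omega,\qquad L_i=\M\cap\partial\B_i,\qquad H_j=H_j(W,L_0;\mathbb Z).
\]
At every stage, $\M\cap\B_i$ will be a disc with handles of indices in $[2,n-3]$ attached. Its boundary $L_i$ is then simply connected, and so is $W$ by van Kampen's theorem.

Remove an open tubular neighborhood of $\M$ from $\Omega$ and from $\partial\B_0$, obtaining $\hat\Omega$ and $\Sigma_0$. Let $\hat W\to W$ be the normal sphere bundle and put $\Sigma=\Sigma_0\cup\hat W\subset\partial\hat\Omega$. Each of $\hat\Omega$, $\Sigma_0$, $\Sigma$ has two components in codimension one, and one component in codimension at least three. All components are simply connected, by van Kampen's theorem and, in the second case, general position. Since $H_*(\Omega,\partial\B_0)=0$, excision and the exact sequence of a triple give
\begin{equation}\label{eq:iso}
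H_{j+1}(\hat\Omega,\Sigma)\cong H_{j+1}(\Omega,W\cup\partial\B_0)\cong H_j .
\end{equation}

\emph{Step 1: finding a half-disc.} Suppose that $2\le k\le n-3$ and $H_j=0$ for $j<k$. Let $0\ne\alpha\in H_k$ come from a single component of $\hat\Omega$ under \eqref{eq:iso}, and work in that component. By the Hurewicz theorem and (a), it is built on $\Sigma$ from handles of index at least $k+1$. A boundary connected sum of parallel copies of their $(k+1)$-dimensional cores is an embedded disc representing $\alpha$. Let $S\subset\Sigma$ be its boundary. We now simplify $S\cap\hat W$ by an isotopy.

By (a) again, $W$ is built on $L_0$ from handles of index at least $k$. Let $W_k$ consist of the collar and the $k$-handles, and let $\Sigma_k$ be the union of $\Sigma_0$ and the part of $\hat W$ over $W_k$. The preimages of the cocores of the higher handles have codimension greater than $k$. By general position we may therefore move $S$ into the interior of $\Sigma_k$.

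Introduce a cancelling pair of handles of indices $k$ and $k+1$ in $W$, and slide $S$ across a lift of the core of the new $(k+1)$-handle. Now $S$ passes once over the new $k$-handle, so its projected class in $H_k(W_k,L_0)$ is primitive. By (b), we may assume that this class is the core of the first $k$-handle.

The intersection numbers of $S$ with the preimages of the cocores of $W_k$ are then $1,0,\dots,0$. In our component of $\Sigma_k$ each preimage is connected and has dimension $d-1-k\ge3$. The complement of their union deformation retracts to a component of $\Sigma_0$, so it is simply connected, as is our component of $\Sigma_k$. By (c), we may assume that $S$ meets the first preimage once, transversely, and misses the others. Straighten $S$ near that point, and push it away from the cocores along a lift of the descending handle flow. After this, $S\cap\hat W$ is a section of $\hat W$ over a core disc with boundary in $L_0$.

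Extend these isotopies over $\hat\Omega$. Join the section to the core disc by normal segments. We obtain a smooth half-disc $\Delta\subset\Omega$ of dimension $k+1$, disjoint from $\B_1$, with faces $\Delta\cap\partial\B_0$ and $\Delta\cap\M$. The second face represents $\alpha$.

\emph{Step 2: pushing the ball across it.} A tubular neighborhood of $\Delta$, adapted to $\M$ and $\partial\B_0$, has coordinates $(u,t,\eta,\zeta)\in\R^k\times\R\times\R^{n-k}\times\R^{d-n-1}$ in which
\[
\B_0=\{t\le0\},\qquad\M=\{\zeta=0,\ t=1-|u|^2\},\qquad\Delta=\{\eta=0,\ \zeta=0,\ 0\le t\le1-|u|^2\}.
\]
Extend $t$ to a collar coordinate along all of $\partial\B_0$, and let $b_0>0$ be small. Let $\psi(\eta,\zeta)\geq0$ be a narrow radial bump with a nondegenerate maximum $1$ at the origin and no other critical point where $\psi>0$. Let $\phi(u)\ge0$ equal $1+b_0-|u|^2$ for $|u|\le1$ and decrease to zero just outside. Put $b=b_0+\phi\psi$. The spheres $\{t=sb\}$, $0\le s\le1$, sweep out an enlargement of $\B_0$.

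On the swept part of $\M$ in the chart, the parameter is $s=(1-|u|^2)/b$, and
\[
\partial s/\partial(|u|^2)=-b_0(1+\psi)/b^2<0 .
\]
At $u=0$, the condition $s\le1$ forces $\psi>0$. So the only critical point is at $u=0$, $\eta=0$, and it is nondegenerate of index $k$. Outside the chart the spheres are transverse to $\M$.

Thus $\M\cap\B_0$ gains a $k$-handle with core $\Delta\cap\M$. If primes denote the new groups, the exact sequence of a triple gives
\begin{equation}\label{eq:seq}
0\to H_{k+1}\to H'_{k+1}\to\mathbb Z\xrightarrow{\ 1\mapsto\alpha\ }H_k\to H'_k\to0,
\end{equation}
and the other groups are unchanged. As long as $H_k\ne0$, a class $\alpha$ as in Step 1 exists. Ascending chains of subgroups of a finitely generated abelian group terminate, so finitely many such moves make $H_k$ zero.

\emph{Step 3: reaching a product.} First exchange the roles of the balls and use $k=2$ to make $H_2(W,L_1)$ zero. No move is needed if $m\ge2$. By Poincar\'e duality and universal coefficients, we now have $H_j=0$ for $j\ge n-2$, and $H_{n-3}$ is free. Also $H_j=0$ for $j\le m$.

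Next enlarge $\B_0$ to kill $H_k$ for $k=m+1,\dots,n-3$ in turn. By \eqref{eq:seq}, moves with $k\le n-4$ leave $H_{n-3}$ free and the higher groups zero. For $k=n-3$, choose each $\alpha$ primitive in its summand of \eqref{eq:iso}. Then $H'_{n-2}=0$, and $H'_{n-3}$ is free of smaller rank.

In the end all $H_j$ vanish. By (d), $W$ is a product, and hence so is its closed tubular neighborhood. By \eqref{eq:iso} and (d), the product structure extends over each component of $\hat\Omega$. Therefore $(\Omega,W)\cong(\partial\B_0,L_0)\times[0,1]$.

Combine the concentric spheres in the two original balls, the sweeps of Step 2, and this product, joining them along collars adapted to $\M$. They are the level sets of a Morse function on $S^d$ whose only critical points are a minimum at the center of $\B_0$ and a maximum at $\infty$. Apart from this minimum, its restriction to $\M$ has the following nondegenerate critical points, on distinct levels: those of index in $[m+1,n-3]$ from enlarging $\B_0$, those of index $n-2$ from enlarging $\B_1$ (only if $m=1$), and one of index $n$ in the original $\B_1$. All these indices exceed $m$, since a closed $n$-manifold is not $n$-connected.

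We may take the chart on the original $\B_0$ to preserve orientation. A gradient flow extends it to a diffeomorphism $S^d\setminus\{\infty\}\to\R^d$ that sends the level sets to spheres about $0$. This is an orientation preserving diffeomorphism of $\R^d$, and it puts $\M$ in the required radial position.
\end{proof}

\end{document}
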